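# Pipeline Parallelism With Multiscale Elastic Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** EA-Pipe trains $N$ model replicas in a pipeline and couples them to a master model by round-robin elastic averaging, with force $\alpha$ and period $\tau$. Its non-convex convergence bound contains a synchronization error whose coefficient is at least of order $\tau N$ for every $\alpha$. In this study, we change which exchanges are executed, while keeping their order, the exchange rule, and the memory. Each round draws an exchange probability from a geometric range, and the expected exchange rate does not increase. For smooth objectives, unbiased gradients with bounded variance, and $\alpha\le1/2$, we prove that the coefficient becomes $O(\tau/\alpha+\log^2N)$ for learning rates up to order $1/(\tau/\alpha+N)$. In this range and for sufficiently long runs, the bound is optimal up to constants among data-independent schedules with the same budget whose forces in each round are independent with a common mean. Arbitrary data-independent schedules with that budget can gain at most a factor $O(\sqrt{\log N})$. Both results extend to a master that is heavier than the replicas, and a sufficiently heavy master removes $N$ from the coefficient.

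**INDEX TERMS** Convergence analysis, elastic averaging, lower bounds, pipeline processing, stochastic gradient descent (SGD).

## I. INTRODUCTION

Large neural networks are commonly trained on several computing nodes. Data parallelism divides the samples among the nodes, whereas model parallelism divides the parameters. Pipeline parallelism [2], [3] keeps the nodes of a divided model busy by processing several mini-batches at once. The parameters may then change while a mini-batch is in flight, which produces inconsistent weights and delayed gradients.

Jang, Yoo, and Yook [1] addressed these problems with EA-Pipe. Each of the $N$ mini-batches in flight has its own replica of the model, and every $\tau$ rounds the replicas take turns making an elastic exchange with a master model. Their main theorem states that, for a suitably small learning rate $\eta$, the average $\mathbf y_k$ of all models satisfies

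$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf y_k)\|^2\le\frac{2\Delta}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{N}+\eta^2L^2\sigma^2\left(\frac{1+\zeta^2}{1-\zeta^2}\tau-1\right). \tag{1}
$$

Here $\Delta$ is the initial objective gap, $L$ the smoothness constant, $\sigma^2$ the variance bound, and $\eta_{\rm eff}=\eta N/(N+1)$. The number $\zeta$ is the contraction factor of one sweep of exchanges.

We call the factor multiplying $\eta^2L^2\sigma^2$ the *synchronization coefficient*. It determines how long training must run before the bound gives a linear speedup in $N$. In Eq. (1), it is $\Omega(\tau N^2)$ for a fixed elastic force and $\Omega(\tau N)$ for every force (Appendix C). The cause is the cyclic order imposed by the pipeline. A strong force makes the master forget quickly, so only neighboring replicas are mixed. A weak force reaches distant replicas but mixes slowly.

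In this paper, we propose multiscale EA-Pipe, which resolves this conflict by skipping exchanges at varying rates. We work under the assumptions of [1], with forces of at most $1/2$. Our contributions are the following.

- We prove Eq. (1) with the same first two terms and with coefficient $O(\tau/\alpha+\log^2N)$. For uniformly bounded variance, the only learning-rate condition is $\eta L=O(1/(\tau/\alpha+N))$. For fixed $\alpha$, the number of rounds sufficient for a linear speedup falls from order at least $\tau^2N^5$ to order $N^3(\tau+\log^2N)^2$.
- For these learning rates and $K\ge8/(\eta L)$, we prove a lower bound matching all three terms. It covers every data-independent schedule with the same budget whose forces in each round are independent with a common mean. For arbitrary data-independent schedules with that budget, it holds with $\log^{3/2}N$ in place of $\log^2N$.
- We show that reanalyzing the original schedule cannot give this gain. When also $\eta L\tau N\le1$, its true coefficient is at least polynomial in $N$.
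- We extend the first two results to a master that moves $M$ times less than a replica in each exchange, where $1\le M\le N$. The coefficient is then of order $\tau/\alpha+\log^2(N/M)/M$.

Section II reviews earlier work. Section III presents the method and the theorems, and Section IV concludes. The proofs are in the appendices. This study is theoretical and reports no experiments.

## II. RELATED WORK

### A. ELASTIC AVERAGING AND EA-PIPE

Zhang, Choromanska, and LeCun [4] introduced elastic averaging, including its round-robin form. Wang and Joshi [5] analyzed the synchronous form on non-convex objectives under a condition of the type $\eta L\tau/(1-\zeta)=O(1)$. The best synchronous force gives $\zeta=N/(N+2)$, so their coefficient also has order $\tau N$. The analysis in [1] carries their argument over to the non-symmetric matrix of a round-robin sweep.

Pulling the replicas and the master at unequal rates is an existing idea. For example, the anchor model of [6] yields a coefficient independent of $N$, using exact averages of all replicas. Our method uses only pairwise exchanges in cyclic order, and its main case $M=1$ keeps the symmetric exchange of [1].

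### B. DEPENDENCE ON THE MIXING MATRIX

Koloskova et al. [7] treated random and time-varying mixing through a worst-case contraction rate. Independent noise, however, does not concentrate on the slowest mode. This observation appears in work on noisy consensus [8] and on decentralized learning [9]. Takezawa, Koloskova, and Stich [10] recently proved non-convex rates governed by the whole spectrum of a fixed symmetric matrix.

We use the same separation of noise from worst-case perturbations. Our matrices are random and non-symmetric, and our question is how small the noise term can be made under the round-robin constraint.

### C. RANDOM WALKS AND LOWER BOUNDS

Spreading long-range links over all distance scales is familiar from small-world networks [11]. Our decay estimate follows the method of deriving Nash inequalities from local Poincaré inequalities [12].

Our hard objective combines the piecewise quadratic function used for local SGD in [13], [14] with a linear slope, as in lower bounds for SGD [15]. The new part of the lower bound is a limit on how fast any sequence of round-robin sweeps can disperse noise.

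## III. PROPOSED METHOD

This section describes the schedule, gives the algorithm, states the convergence results, and compares them with earlier bounds.

### A. SYNCHRONIZATION SCHEDULING

A *round* consists of $N$ consecutive mini-batches, one for each replica. The replicas $\mathbf x^1,\dots,\mathbf x^N$ and the master $\bar{\mathbf x}$ start at the same point. In round $k$, the following update is performed for $i=1,\dots,N$ in this order:

$$
\mathbf e\leftarrow\mathbf x^i-\bar{\mathbf x},\qquad
\mathbf x^i\leftarrow\mathbf x^i-\eta g(\mathbf x^i)-\alpha_{i,k}\mathbf e,\qquad
\bar{\mathbf x}\leftarrow\bar{\mathbf x}+\frac{\alpha_{i,k}}{M}\mathbf e. \tag{2}
$$

Here $g$ is a stochastic gradient and $M\in[1,N]$ is the *mass* of the master. We call the array $(\alpha_{i,k})$ a *schedule*. EA-Pipe has $M=1$ and the *periodic* schedule, in which $\alpha_{i,k}=\alpha$ if $\tau$ divides $k+1$ and $\alpha_{i,k}=0$ otherwise.

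If the forces in a round have mean $a$, the master remembers about $M/a$ preceding replicas. Skipping exchanges lowers $a$ and lengthens this range. We use all dyadic ranges up to $N$. Let $J$ be the smallest nonnegative integer with $2^JM\tau/\alpha\ge N$. Each round independently draws a *level* $j$ as follows:

- with probability $1/3$, $j=0$;
- with probability $1/3$, $j=J$;
- with probability $1/3$, $j$ is uniform on $\{0,\dots,J\}$.

Each replica then exchanges with force $\alpha$, independently with probability $2^{-j}/\tau$. The expected number of exchanges per round is therefore at most $N/\tau$.

### B. ALGORITHM

Algorithm 1 gives the update at the end of a backward pass. The forward and backward passes are scheduled as in [1]. All nodes generate the levels and coins from a shared seed, so no additional messages or model copies are needed.

**Algorithm 1** Multiscale EA-Pipe: Update at Node $n$ for Replica $i$ in Round $k$

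> **if** $i=1$ **then** draw the level $j$ of round $k$.
>
> $\mathbf x\leftarrow\mathbf x^i_n$
>
> $\mathbf x^i_n\leftarrow\mathbf x^i_n-\eta g_n$, where $g_n$ is this node's block of the gradient.
>
> **with probability** $2^{-j}/\tau$ (shared coin):
>
> $\qquad\mathbf x^i_n\leftarrow\mathbf x^i_n-\alpha(\mathbf x-\bar{\mathbf x}_n)$
>
> $\qquad\bar{\mathbf x}_n\leftarrow\bar{\mathbf x}_n+(\alpha/M)(\mathbf x-\bar{\mathbf x}_n)$

### C. CONVERGENCE ANALYSIS

We use Assumptions 1–4 of Appendix A. They require that $F$ be $L$-smooth and bounded below, and that the stochastic gradients be unbiased for $\nabla F$ with variance at most $\beta\|\nabla F\|^2+\sigma^2$. Throughout, $0<\alpha\le1/2$, $\tau$ is a positive integer, and $1\le M\le N$.

Let $\mathbf x^{i,k}$ and $\bar{\mathbf x}^k$ denote the models at the start of round $k$. Define

$$
\mathbf y_k=\frac{M\bar{\mathbf x}^k+\sum_{i=1}^N\mathbf x^{i,k}}{N+M},\qquad
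\eta_{\rm eff}=\frac{N\eta}{N+M},\qquad
\Delta=F(\mathbf y_0)-F_{\inf},
$$

$$
\Gamma=\frac\tau\alpha+\frac{\log_2^2(N/M)}{M},\qquad
T=\frac\tau\alpha+\frac NM,\qquad
\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf y_k)\|^2 .
$$

For $M=1$, $\mathbf y_k$ and $\eta_{\rm eff}$ are those of Eq. (1).

**Theorem 1:** Suppose that Assumptions 1–4 hold and that

$$
\eta L\left(1+\frac\beta N\right)+768\,\eta^2L^2\left(6T^2+\beta\Gamma\right)\le1. \tag{3}
$$

Then, for every $K\ge1$, Algorithm 1 satisfies

$$
\mathcal E_K\le\frac{2\Delta}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{N}+768\,\eta^2L^2\sigma^2\,\Gamma . \tag{4}
$$

When $\beta=0$, the learning rate

$$
\eta=\min\left\{\frac1{70LT},\ \Big(\frac{N\Delta}{L\sigma^2K}\Big)^{1/2},\ \Big(\frac{\Delta}{L^2\sigma^2\Gamma K}\Big)^{1/3}\right\}
$$

satisfies Eq. (3). Since $\eta_{\rm eff}\ge\eta/2$, it gives

$$
\mathcal E_K=O\left(\sqrt{\frac{L\Delta\sigma^2}{NK}}+\Gamma^{1/3}\Big(\frac{L\Delta\sigma}{K}\Big)^{2/3}+\frac{L\Delta T}{K}\right). \tag{5}
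$$

Because $T\le2N\Gamma$, the first term dominates once $K\ge N^3\Gamma^2L\Delta/\sigma^2$.

We next ask whether another schedule can do better. A schedule is *admissible* if it is independent of the mini-batches, its forces lie in $[0,1/2]$, and it meets the budget

$$
\frac1{NK}\sum_{k=0}^{K-1}\sum_{i=1}^N\mathbb E\,\alpha_{i,k}\le\frac\alpha\tau .
$$

An admissible schedule is *balanced* if, conditionally on some possibly random sequence $(a_k)$, all forces are independent and $\alpha_{i,k}$ has mean $a_k$. Algorithm 1 is balanced. So is every admissible schedule whose force depends only on the round, including the periodic one.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Let $L,\Delta,\sigma>0$, $\eta LT\le1$, and $K\ge8/(\eta L)$. There is a convex problem on $\mathbb R^2$ with initial gap $\Delta$, satisfying Assumptions 1–4 with $\beta=0$, on which update (2) obeys

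$$
\mathcal E_K\ge c\left(\frac{\Delta}{\eta K}+\frac{\eta L\sigma^2}{N}+\eta^2L^2\sigma^2\,\Gamma'\right) \tag{6}
$$

in each of the following cases:

1. $\Gamma'=\Gamma$, for every balanced schedule.
2. $\Gamma'=\tau/\alpha+\log_2^{3/2}(N/M)/M$, for every admissible schedule.
3. $\Gamma'=\tau N^{1/3}$, for the periodic schedule with $M=1$, provided that also $\eta L\tau N\le1$.

Condition (3) implies $\eta LT\le1$. Hence, for every learning rate allowed by Theorem 1 and every $K\ge8/(\eta L)$, Algorithm 1 is worst-case optimal among balanced schedules up to an absolute constant. Case 3 serves only to separate the periodic schedule from ours, and we do not claim that its exponent is sharp.

### D. COMPARISON TO SIMILAR WORKS

Table 1 compares the guarantees. The entries for [1] are lower estimates, derived in Appendix C, of the quantities in its bound and in the learning-rate condition inherited from [5].

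**TABLE 1.** Orders of the guarantees for $\beta=0$. The last column is in units of $L\Delta/\sigma^2$.

| Method | Synchronization coefficient | Required $1/(\eta L)$ | Rounds for linear speedup |
|---|---|---|---|
| Synchronous elastic averaging [5], best $\alpha$ | $\tau N$ | $\tau N$ | $\tau^2N^5$ |
| EA-Pipe [1], fixed $\alpha$ | $\tau N^2$ | $\tau N^2$ | $\tau^2N^7$ |
| EA-Pipe [1], best $\alpha$ | $\tau N$ | $\tau N$ | $\tau^2N^5$ |
| **Theorem 1**, fixed $\alpha$, $M=1$ | $\tau+\log^2N$ | $\tau+N$ | $(\tau+\log^2N)^2N^3$ |
| **Theorem 1**, fixed $\alpha$, $M=N$ | $\tau$ | $\tau$ | $\tau^2N^3$ |

For fixed $\alpha$ and $\tau\ge\log^2N$, symmetric round-robin exchanges already attain the order-$\tau$ coefficient of local SGD with exact averaging [5].

Theorem 1 does not follow from inserting our schedule into a contraction-based bound such as [7]. For $M=1$, every schedule needs $\Omega(N)$ rounds to halve the worst-case disagreement (Appendix C), so such bounds keep a coefficient of order at least $N$. The theorem of [10] requires a fixed symmetric matrix and does not apply.

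Our optimality claims concern update (2). Methods that apply every gradient to a single model, such as [2], have no replica drift and make different trade-offs.

## IV. CONCLUSION AND FUTURE WORK

In this study, we showed that skipping exchanges at multiple scales reduces the synchronization coefficient of symmetric round-robin elastic averaging to $O(\tau/\alpha+\log^2N)$. Under the conditions of Theorems 1 and 2, this order is optimal among balanced schedules.

Our constants are large and were not optimized, so the improvement over Eq. (1) is asymptotic in $N$. Its value at practical pipeline depths needs experiments. For general admissible schedules, a factor $\sqrt{\log N}$ separates the bounds. We also have not shown that the learning-rate condition is necessary, nor treated schedules that depend on the observed gradients.

## APPENDIX A
## PROOF OF THEOREM 1

The mini-batches are independent across replicas and rounds, and independent of the schedule. As in [1], we assume the following for every replica and all $\mathbf x,\mathbf x'\in\mathbb R^d$.

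*Assumption 1 (Smoothness):* $\|\nabla F(\mathbf x)-\nabla F(\mathbf x')\|\le L\|\mathbf x-\mathbf x'\|$.

*Assumption 2 (Lower Bound):* $F(\mathbf x)\ge F_{\inf}$.

*Assumption 3 (Unbiased Gradients):* $\mathbb E\,g(\mathbf x)=\nabla F(\mathbf x)$.

*Assumption 4 (Bounded Variance):* $\mathbb E\|g(\mathbf x)-\nabla F(\mathbf x)\|^2\le\beta\|\nabla F(\mathbf x)\|^2+\sigma^2$.

Stack the models as the rows of $\mathbf X_k$, with the master in row $0$. Stack the stochastic gradients in $\mathbf G_k$, with a zero row for the master. Then Eq. (2) reads

$$
\mathbf X_{k+1}=\mathbf S_k\mathbf X_k-\eta\mathbf G_k,\qquad \mathbf S_k=\mathbf P_{N,k}\cdots\mathbf P_{1,k}, \tag{7}
$$

where $\mathbf P_{i,k}$ performs exchange $i$. Let $\boldsymbol\mu=(M,1,\dots,1)^\top$. Each $\mathbf P_{i,k}$ is nonnegative, has unit row sums, and satisfies $\boldsymbol\mu^\top\mathbf P_{i,k}=\boldsymbol\mu^\top$.

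Define the disagreement of $\mathbf z\in\mathbb R^{N+1}$ by

$$
V(\mathbf z)=\min_{b\in\mathbb R}\sum_{i=0}^N\mu_i(z_i-b)^2 .
$$

For a matrix, $V$ is the sum of this quantity over the columns. An exchange preserves the weighted mean. Expanding the squares shows that an exchange with force $\alpha'$ and difference $e=z_i-z_0$ decreases $V$ by exactly

$$
\alpha'\left(2-\alpha'-\alpha'/M\right)e^2, \tag{8}
$$

which is at least $\alpha'e^2$ when $\alpha'\le1/2$.

### A. DISSIPATION IN ONE ROUND

**Lemma 1:** Let $\mathbf S$ be a sweep whose forces are independent, lie in $[0,1/2]$, and have common mean $a>0$. Put $\ell=M/a$.

1. If $\ell\ge N$, then $V(\mathbf z)-\mathbb EV(\mathbf S\mathbf z)\ge\frac a4V(\mathbf z)$ for every $\mathbf z$.
2. If $\ell<N$, $\mathbf z\ge0$, and $\boldsymbol\mu^\top\mathbf z=1$, then $V(\mathbf z)-\mathbb EV(\mathbf S\mathbf z)\ge\frac a4\left(V(\mathbf z)-\frac2\ell\right)$.

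*Proof:* Let $u_i$ be the expected value of the master after exchange $i$, with $u_0=z_0$, and let $e_i=z_i-u_{i-1}$. The $i$-th force is independent of the master's value before exchange $i$. Hence $u_i=u_{i-1}+e_i/\ell$, and Eq. (8) with Jensen's inequality gives

$$
V(\mathbf z)-\mathbb EV(\mathbf S\mathbf z)\ge a\sum_{i=1}^Ne_i^2 . \tag{9}
$$

Consider a block $B=\{r+1,\dots,r+s\}$ with $s\le\lceil\ell\rceil$. For $i\in B$,

$$
z_i-u_r=e_i+\frac1\ell\sum_{j=r+1}^{i-1}e_j .
$$

The strictly lower triangular $s\times s$ matrix of ones has Frobenius norm $\sqrt{s(s-1)/2}\le\ell$. Therefore

$$
\sum_{i\in B}(z_i-u_r)^2\le4\sum_{i\in B}e_i^2 . \tag{10}
$$

When $r=0$, the master's term $M(z_0-u_0)^2=0$ may be added to the left side.

If $\ell\ge N$, a single block gives $V(\mathbf z)\le4\sum_ie_i^2$, which proves the first claim.

If $\ell<N$, divide the replicas into consecutive blocks with sizes in $[\ell/2,\lceil\ell\rceil]$. To do so, take blocks of size $\lceil\ell\rceil$, merge any remainder with the last full block, and split that union as evenly as possible. Add the master to the first block. For any $b$,

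$$
\sum_{i\in B}\mu_i(z_i-b)^2\ge\sum_{i\in B}\mu_iz_i^2-\frac2\ell\Big(\sum_{i\in B}\mu_iz_i\Big)^2 .
$$

The sums in parentheses are nonnegative and add up to one. Summing Eq. (10) over the blocks thus gives $4\sum_ie_i^2\ge\sum_i\mu_iz_i^2-2/\ell\ge V(\mathbf z)-2/\ell$. □

### B. DISPERSION OF THE NOISE

**Lemma 2:** Under Algorithm 1, for every $\mathbf z$ and every unit coordinate vector $\mathbf 1_i$ with $i\ge1$,

$$
\mathbb EV(\mathbf S_k\mathbf z)\le\Big(1-\frac1{24T}\Big)V(\mathbf z), \tag{11}
$$

$$
\sum_{n\ge0}\mathbb EV(\mathbf S_{n-1}\cdots\mathbf S_0\mathbf 1_i)\le384\,\Gamma . \tag{12}
$$

*Proof:* At level $j$, the mean force is $a_j=2^{-j}\alpha/\tau$ and the range is $\ell_j=M/a_j$. The minimality of $J$ and $\alpha\le1/2$ give $1/a_J\le2T$ and $J\le\log_2(N/M)$. Level $J$ has probability at least $1/3$, and no level increases $V$. The first part of Lemma 1 now gives Eq. (11).

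Let $\mathbf z_n=\mathbf S_{n-1}\cdots\mathbf S_0\mathbf 1_i$ and $V_n=V(\mathbf z_n)$. Then $\mathbf z_n\ge0$, $\boldsymbol\mu^\top\mathbf z_n=1$, and $1\ge V_0\ge V_1\ge\cdots$ on every sample path.

Let $j(n)$ be the smallest $j<J$ with $V_n\ge4/\ell_j$, or $J$ if there is none. Write $q_j$ for the probability of level $j$. On the event $j(n)=j$, Lemma 1 gives

$$
\mathbb E[V_n-V_{n+1}\mid\mathbf z_n]\ge\frac{q_ja_j}{8}V_n .
$$

By monotonicity, the decrements $V_n-V_{n+1}$ over all $n$ with $j(n)=j$ add up to at most the first such $V_n$. This value is at most $1$ for $j=0$, and at most $4/\ell_{j-1}=8/\ell_j$ for $j\ge1$.

Finally, $q_0\ge1/3$, $q_j\ge1/(6J)$ for $j\ge1$, and $a_j\ell_j=M$. Consequently,

$$
\sum_n\mathbb EV_n\le\frac8{q_0a_0}+\sum_{j=1}^J\frac{64}{q_ja_j\ell_j}\le\frac{24\tau}{\alpha}+\frac{384J^2}{M}\le384\,\Gamma.\qquad\square
$$

### C. PROOF OF THEOREM 1

Write $h=\eta_{\rm eff}$ and $\mathcal G=\sum_{k<K}\sum_{i=1}^N\mathbb E\|\nabla F(\mathbf x^{i,k})\|^2$. Multiplying Eq. (7) by $\boldsymbol\mu^\top/(N+M)$ gives

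$$
\mathbf y_{k+1}=\mathbf y_k-\frac hN\sum_{i=1}^Ng(\mathbf x^{i,k}).
$$

The descent step follows [5]. Conditionally on the past,

$$
\mathbb EF(\mathbf y_{k+1})\le F(\mathbf y_k)-\frac hN\sum_i\langle\nabla F(\mathbf y_k),\nabla F(\mathbf x^{i,k})\rangle+\frac{h^2L}{2N}\Big[\Big(1+\frac\beta N\Big)\sum_i\|\nabla F(\mathbf x^{i,k})\|^2+\sigma^2\Big].
$$

Use $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$, smoothness, and $\sum_i\|\mathbf x^{i,k}-\mathbf y_k\|^2\le V(\mathbf X_k)$. Summing over $k$ yields

$$
\mathcal E_K\le\frac{2\Delta}{hK}+\frac{hL\sigma^2}{N}+\frac{L^2}{NK}\sum_{k<K}\mathbb EV(\mathbf X_k)-\Big[1-hL\Big(1+\frac\beta N\Big)\Big]\frac{\mathcal G}{NK}. \tag{13}
$$

Split $\mathbf G_t=\mathbf U_t+\boldsymbol\Xi_t$ into true gradients and noise, with noise rows $\boldsymbol\xi^{i,t}$. Put $\boldsymbol\Phi_{k,t}=\mathbf S_{k-1}\cdots\mathbf S_{t+1}$, which is independent of $(\mathbf U_t,\boldsymbol\Xi_t)$. All rows of $\mathbf X_0$ are equal and $\sqrt V$ is a seminorm, so

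$$
V(\mathbf X_k)\le2\eta^2V\Big(\sum_{t<k}\boldsymbol\Phi_{k,t}\boldsymbol\Xi_t\Big)+2\eta^2V\Big(\sum_{t<k}\boldsymbol\Phi_{k,t}\mathbf U_t\Big). \tag{14}
$$

Given the whole schedule, distinct noise vectors are uncorrelated. Hence

$$
\mathbb EV\Big(\sum_{t<k}\boldsymbol\Phi_{k,t}\boldsymbol\Xi_t\Big)=\sum_{t<k}\sum_{i=1}^N\mathbb EV(\boldsymbol\Phi_{k,t}\mathbf 1_i)\;\mathbb E\|\boldsymbol\xi^{i,t}\|^2 .
$$

The sweeps are i.i.d., so by Eq. (12) the sum of this expression over $k<K$ is at most $384\,\Gamma(NK\sigma^2+\beta\mathcal G)$.

For the other part, Minkowski's inequality and Eq. (11) give

$$
\Big[\mathbb EV\Big(\sum_{t<k}\boldsymbol\Phi_{k,t}\mathbf U_t\Big)\Big]^{1/2}\le\sum_{t<k}\Big(1-\frac1{48T}\Big)^{k-1-t}\big(\mathbb E\|\mathbf U_t\|_{\rm F}^2\big)^{1/2}.
$$

By Young's convolution inequality, the squares of these quantities sum to at most $(48T)^2\mathcal G$. Thus

$$
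\sum_{k<K}\mathbb EV(\mathbf X_k)\le768\,\eta^2\left[\Gamma NK\sigma^2+(6T^2+\beta\Gamma)\mathcal G\right].
$$

After substitution into Eq. (13), the coefficient of $\mathcal G$ is nonpositive by Eq. (3). This proves Eq. (4). □

*Remark 1:* The analysis in [1] is written for the order $\mathbf X_{k+1}=\mathbf S_k(\mathbf X_k-\eta\mathbf G_k)$. Theorem 1 holds for that order too, by the same proof with $\boldsymbol\Phi_{k,t}=\mathbf S_{k-1}\cdots\mathbf S_t$.

## APPENDIX B
## PROOF OF THEOREM 2

Below, $c$ denotes a positive absolute constant that may change between lines. It suffices to bound $\mathcal E_K$ from below by each term of Eq. (6) separately. Set

$$
n_*=\lfloor1/(4\eta L)\rfloor,\qquad\mathcal K=\{k\in\mathbb Z:K/4\le k\le3K/4\}.
$$

The hypotheses imply $\eta L\le1/3$, $|\mathcal K|\ge K/4$, and $n_*\le K/32$. For $k\in\mathcal K$ and $1\le i\le N$, define

$$
p_n^k(i,j)=[\mathbf S_{k-1}\cdots\mathbf S_{k-n}]_{ij},\qquad R_{i,k}=\sum_{n=0}^{n_*}\sum_{j=1}^Np_n^k(i,j)^2\ge1 .
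$$

The notation $\langle\cdot\rangle$ denotes the average over these $i$ and $k$ and over the schedule.

### A. THE HARD OBJECTIVE

Let $F(x,x')=f(x)+\phi(x')$, and start all models at the origin. Here

$$
f'(x)=\tfrac{3L}4x+\tfrac L4|x|,\qquad f(0)=0,
$$

$$
\phi(x')=\gamma x'+\tfrac L2\min\{x'+\eta\gamma K,0\}^2,\qquad\gamma=\Big(\frac{\Delta}{\eta K+1/(2L)}\Big)^{1/2}.
$$

This function is convex and $L$-smooth, with initial gap $\Delta$. The stochastic gradient is $(f'(x)-\omega,\phi'(x'))$, where $\omega$ is centered Gaussian with variance $\sigma^2$.

**Lemma 3:** For every admissible schedule,

$$
\mathcal E_K\ge c\max\Big\{\frac\Delta{\eta K},\ \frac{\eta L\sigma^2}N,\ \eta^2L^2\sigma^2\langle\sqrt R\rangle^2\Big\}.
$$

*Proof:* By induction, the second coordinate of every model is at least $-\eta\gamma k$ at the start of round $k$. Hence $\phi'=\gamma$ throughout the run, which gives the first term.

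Now condition on the schedule. Let $\mathbf x_k=(x_k^0,\dots,x_k^N)^\top$ and $y_k$ denote first coordinates, and let $\mathbf D=\operatorname{diag}(0,1,\dots,1)$. For $i\ge1$, $[\mathbf S_k]_{ii}=1-\alpha_{i,k}\ge1/2$, so entrywise

$$
\mathbf S_k-\eta L\mathbf D\ge(1-2\eta L)\mathbf S_k\ge0. \tag{15}
$$

Since $f'$ has slope at most $L$, $x_k^i$ is nondecreasing in every noise variable. For $n\le n_*$, its slope in the noise of replica $j$ in round $k-1-n$ is at least

$$
\eta(1-2\eta L)^np_n^k(i,j)\ge\tfrac\eta2\,p_n^k(i,j).
$$

Suppose that a function $\Psi$ of the noise vector $\boldsymbol\omega$ has slope at least $b_m\ge0$ in its $m$-th argument. Let $\boldsymbol\omega'$ be the reflection of $\boldsymbol\omega$ in the hyperplane $\mathbf b^\perp$. It has the same law as $\boldsymbol\omega$, and $|\Psi(\boldsymbol\omega)-\Psi(\boldsymbol\omega')|\ge2|\mathbf b^\top\boldsymbol\omega|$. Hence $\mathbb E|\Psi|\ge\sqrt{2/\pi}\,\sigma\|\mathbf b\|$. In particular,

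$$
\mathbb E|x_k^i|\ge c\,\eta\sigma\sqrt{R_{i,k}}\qquad(k\in\mathcal K). \tag{16}
$$

Because $\boldsymbol\mu^\top\mathbf S_t=\boldsymbol\mu^\top$, the average $y_k$ has slope at least $\eta/(4N)$ in each of $N(n_*+1)$ noise variables. The same argument gives $\mathbb Ey_k^2\ge c\eta\sigma^2/(LN)$ for $k\in\mathcal K$. Together with $|f'(y)|\ge L|y|/2$, this gives the second term.

For the third term, $f'(x)\ge Lx$ implies $\mathbb E\mathbf x_{k+1}\le(\mathbf S_k-\eta L\mathbf D)\mathbb E\mathbf x_k$. By Eq. (15), $\mathbb E\mathbf x_k\le0$ for all $k$. Put $Y_k=-\mathbb Ey_k$ and $A_k=\frac1N\sum_{i\ge1}\mathbb E|x_k^i|$. Then $Y_k\ge-\frac1{N+M}\sum_{i\ge1}\mathbb Ex_k^i\ge0$, and so

$$
Y_{k+1}=Y_k+\frac{\eta}{N+M}\sum_{i\ge1}\mathbb Ef'(x_k^i)\ge(1-\eta L)Y_k+\frac{\eta L}8A_k .
$$

Every $t\in\mathcal K$ satisfies $K-1-t\ge1/(\eta L)$. Unrolling the recursion therefore gives

$$
\sum_{k<K}Y_k\ge\frac18\sum_{t<K}\left[1-(1-\eta L)^{K-1-t}\right]A_t\ge\frac1{16}\sum_{t\in\mathcal K}A_t .
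$$

Combine this with Eq. (16) and $\mathbb Ef'(y_k)^2\ge L^2Y_k^2/4$. Jensen's inequality over $k$ and the schedule completes the proof. □

### B. THE BUDGET TERM

Let $n=\lfloor\tau/(8\alpha)\rfloor\le n_*$. For every $n'\le n$,

$$
p_{n'}^k(i,i)\ge1-\sum_{t=k-n}^{k-1}\alpha_{i,t}.
$$

By the budget and $|\mathcal K|\ge K/4$, the sum has average at most $4n\alpha/\tau\le1/2$. Hence every admissible schedule satisfies

$$
\langle\sqrt R\rangle^2\ge\frac{n+1}4\ge\frac{\tau}{32\alpha}. \tag{17}
$$

Put $Q=N/(16M)$. If $Q<256$, Eq. (17) already proves cases 1 and 2. For those cases we may therefore assume $Q\ge256$, and then $Q\le n_*$. Let $\mathcal N$ be the set of powers of two in $[\sqrt Q,Q]$, and let $H=|\mathcal N|$. We have

$$
c\log_2(N/M)\le H\le\sqrt Q .
$$

The ranges $(n/2,n]$ for $n\in\mathcal N$ are disjoint.

### C. PROOF OF CASE 1

Condition on $(a_t)$. The entries $p_n^k(i,j)$ are multilinear in the forces, and $\sqrt{R_{i,k}}$ is a convex function of these entries. By Jensen's inequality, it suffices to treat the forces $\alpha_{i,t}=a_t$.

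The row $p_n^k(i,\cdot)$ is then the law of a walk started at $i$ and run through rounds $t=k-1,\dots,k-n$. In round $t$, a walker at a replica stays with probability $1-a_t$. Otherwise, its index decreases by a geometric variable on $\{1,2,\dots\}$ with parameter $a_t/M$. If the index would become nonpositive, the walker goes to the master.

Until that happens, the displacement is a sum of independent increments. Each has mean at most $M$ and second moment at most $2M^2/a_t$, and it vanishes when $a_t=0$. For $i>N/2$ and $n\le Q$, Markov's inequality shows that the master is reached within $n$ rounds with probability at most $1/8$.

For $n\in\mathcal N$, define

$$
r_n=\frac{128Mn}H,\qquad\psi_{t,n}=\min\Big\{\frac{a_tr_n}M,\frac M{a_tr_n}\Big\},\qquad\varepsilon_{k,n}=\frac{2M}{r_n}\sum_{t=k-n}^{k-1}\psi_{t,n},
$$

with $\psi_{t,n}=0$ if $a_t=0$. There are two kinds of rounds:

- If $a_t\le M/r_n$, a jump occurs with probability $(M/r_n)\psi_{t,n}$.
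- If $a_t>M/r_n$, the variance of the increment divided by $r_n^2$ is at most $2(M/r_n)\psi_{t,n}$.

Apply a union bound to the first kind and Chebyshev's inequality to the second. For each $n'\le n$, the walker after $n'$ rounds lies in a fixed set of at most $2r_n+1\le3r_n$ replicas with probability at least $\theta_{k,n}=\max\{7/8-\varepsilon_{k,n},0\}$. By the Cauchy–Schwarz inequality, for $i>N/2$,

$$
R_{i,k}\ge\sum_{n\in\mathcal N}\frac n2\cdot\frac{\theta_{k,n}^2}{3r_n}\ge\frac{H^2}{768M}\Big(\frac1H\sum_{n\in\mathcal N}\theta_{k,n}\Big)^2 . \tag{18}
$$

Consecutive radii $r_n$ differ by a factor of two, so $\sum_{n\in\mathcal N}\psi_{t,n}\le4$ for each $t$. In other words, one round serves only a bounded number of scales. The average of $\varepsilon_{k,n}$ over $k\in\mathcal K$ and $n\in\mathcal N$ is therefore at most

$$
\frac1H\sum_{n\in\mathcal N}\frac H{64}\cdot\frac4K\sum_{t<K}\psi_{t,n}\le\frac14 .
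$$

Thus $\theta_{k,n}$ has average at least $5/8$, and Eq. (18) gives $\langle\sqrt R\rangle^2\ge cH^2/M$. Lemma 3 and Eq. (17) prove case 1. □

### D. PROOF OF CASE 2

For a general schedule, the increments need not be independent. We instead use Burkholder's inequality [16]: if a finite real martingale $(Z_m)$ has square function $S=\big(Z_0^2+\sum_{m\ge1}(Z_m-Z_{m-1})^2\big)^{1/2}$, then

$$
\Pr(S>\lambda)\le\frac3\lambda\max_m\mathbb E|Z_m|\qquad(\lambda>0). \tag{19}
$$

**The stationary walk.** Fix the schedule. Draw $w_K$ from $\boldsymbol\mu/(N+M)$. Obtain $w_t$ from $w_{t+1}$ by applying the transition matrices $\mathbf P_{N,t},\dots,\mathbf P_{1,t}$ in this order. The law of the walker never changes, and $\Pr(w_{k-n}=j\mid w_k=i)=p_n^k(i,j)$.

Let $\delta_t$ count how many of these $N$ transitions start at the master. Then $\mathbb E\delta_t=NM/(N+M)\le M$.

Place replica $i$ at position $i$ of $\mathbb Z/N\mathbb Z$, and place the master at position $1$. The count $\delta_t$ equals $i-j$ for a move from replica $i$ to replica $j$, and $i-1$ for a move from replica $i$ to the master. It equals $N+1-j$ for a move from the master to replica $j$, and $N$ if the walker remains at the master. In every case, the position decreases by $\delta_t$ modulo $N$.

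Define

$$
\delta^+_{k,n}=\sum_{t=k}^{k+n-1}\delta_t,\qquad\delta^-_{k,n}=\sum_{t=k-n}^{k-1}\delta_t,\qquad s_n=\frac{48Mn}{\sqrt H}.
$$

**Adjacent displacements are usually close.** Independently of the walk, choose uniformly an interval $I\subset\mathcal K$ of $2\max\mathcal N$ consecutive integers, and then a uniform $t\in I$. There are at least $|\mathcal K|/2$ choices of $I$.

Given $I$ and the walk, the averages of $\delta$ over the nested dyadic subintervals of $I$ containing $t$ form a nonnegative martingale. Its increment from length $2n$ to length $n$ has absolute value $|\delta^+_{k_n,n}-\delta^-_{k_n,n}|/(2n)$, where $k_n$ is the first index in the right half of the interval of length $2n$.

Apply Eq. (19) conditionally and then take expectations. This gives $\Pr(S>12M)\le1/4$. When $S\le12M$, at most $H/4$ increments exceed $24M/\sqrt H$ in absolute value. Hence

$$
\frac1H\sum_{n\in\mathcal N}\Pr\big(|\delta^+_{k_n,n}-\delta^-_{k_n,n}|\le s_n\big)\ge\frac12 .
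$$

Each $k_n$ is independent of the walk and takes any given value in $\mathcal K$ with probability at most $2/|\mathcal K|$. The same average with $k$ uniform on $\mathcal K$ is therefore at least $1/4$.

**Concentration of the walk.** Let $\vartheta_n(i,k)$ be the largest probability, given $w_k=i$, that the position of $w_{k-n}$ lies in a fixed arc of radius $s_n$. By the Markov property, $\delta^+_{k,n}$ and $\delta^-_{k,n}$ are independent given $w_k$. Thus

$$
\Pr\big(|\delta^+_{k,n}-\delta^-_{k,n}|\le s_n\mid w_k=i\big)\le\vartheta_n(i,k).
$$

Since $\Pr(w_k=0)\le1/16$, the average of $\vartheta_n(i,k)$ over $1\le i\le N$, $k\in\mathcal K$, and $n\in\mathcal N$ is at least $1/8$.

Put $\chi_n=\sum_{j=0}^Np_n^k(i,j)^2/\mu_j$. The Cauchy–Schwarz inequality and $\boldsymbol\mu^\top\mathbf S_t=\boldsymbol\mu^\top$ show that $\chi_n$ is nonincreasing in $n$. An arc of radius $s_n$ has $\boldsymbol\mu$-weight at most $2s_n+1+M\le4s_n$, so $\chi_n\ge\vartheta_n^2/(4s_n)$. With $R^0_{i,k}=\sum_{1\le n\le Q}p_n^k(i,0)^2/M$, we obtain

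$$
R_{i,k}+R^0_{i,k}\ge\sum_{n\in\mathcal N}\frac n2\cdot\frac{\vartheta_n^2}{4s_n}\ge\frac{H^{3/2}}{384M}\Big(\frac1H\sum_{n\in\mathcal N}\vartheta_n\Big)^2 .
$$

Stationarity gives $\sum_{i\ge1}p_n^k(i,0)\le M$, so $\langle R^0\rangle\le Q/N\le1$. Since $R\ge1$, it follows that $\langle\sqrt{R+R^0}\rangle\le2\langle\sqrt R\rangle$. Hence $\langle\sqrt R\rangle^2\ge cH^{3/2}/M$. Lemma 3 and Eq. (17) prove case 2. □

### E. PROOF OF CASE 3

For $N<16$, Eq. (17) suffices. Otherwise, use the walk of case 1 with $n=\tau\lfloor N/16\rfloor\le n_*$. At most $N/16$ of these rounds contain exchanges. Each partial sum of the increments therefore has mean at most $N/16$ and variance at most $N/(8\alpha)$.

Let $i>N/2$ and $n'\le n$. With probability at least $3/4$, the walker after $n'$ rounds is at a replica within distance $\sqrt{N/\alpha}$ of a fixed point. Thus

$$
R_{i,k}\ge cn\sqrt{\alpha/N}\ge c\tau\sqrt{\alpha N}.
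$$

Combining this with Eq. (17) gives $\langle\sqrt R\rangle^2\ge c\tau\max\{1/\alpha,\sqrt{\alpha N}\}\ge c\tau N^{1/3}$. Lemma 3 completes the proof. □

## APPENDIX C
## SIZE OF THE EARLIER COEFFICIENTS

Let $M=1$, and let $\mathbf W$ be a sweep with constant force $\alpha\in(0,1)$. The proof in [1] takes $\zeta$ to be the operator norm of $\mathbf W$ on the complement of the constant vectors. By Eq. (8), for every non-constant $\mathbf z$,

$$
1-\zeta^2\le\frac{V(\mathbf z)-V(\mathbf W\mathbf z)}{V(\mathbf z)}=\frac{2\alpha(1-\alpha)\sum_ie_i^2}{V(\mathbf z)},
$$

where $e_i$ is the difference at exchange $i$. We use three test vectors.

- For $\mathbf z=\mathbf 1_N$, the numerator is at most $2\alpha$ and $V(\mathbf z)\ge1/2$.
- For the indicator of $\{i>N/2\}$, the nonzero differences are $1,1-\alpha,(1-\alpha)^2,\dots$. The numerator is at most $1$ and $V(\mathbf z)\ge N/4$.
- For $z_i=i$, we have $e_1=1$ and $e_{i+1}=1+(1-\alpha)e_i\le1/\alpha$. The numerator is at most $2N/\alpha$ and $V(\mathbf z)\ge N^3/12$.

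Consequently,

$$
\frac1{1-\zeta}\ge\frac1{1-\zeta^2}\ge\max\Big\{\frac1{4\alpha},\ \frac N4,\ \frac{\alpha N^2}{24}\Big\},
$$

which gives the entries for [1] in Table 1.

Finally, consider any schedule with $M=1$, and let $\mathbf z$ be the second test vector. In one sweep applied to $\mathbf z$, the replicas only lose mass, and they lose exactly what the master gains. Hence $\|\mathbf S_t\mathbf z-\mathbf z\|_1\le2$. Sweeps are nonexpansive in $\ell_1$, so $n$ sweeps move $\mathbf z$ by at most $2n$ in this norm. All entries stay in $[0,1]$, so $V$ decreases by at most $4n$. Halving $V(\mathbf z)$ therefore takes at least $N/32$ rounds.

## REFERENCES

[1] B. Jang, I.-C. Yoo, and D. Yook, "Pipeline parallelism with elastic averaging," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3350193.

[2] Y. Huang et al., "GPipe: Efficient training of giant neural networks using pipeline parallelism," in *Proc. Adv. Neural Inf. Process. Syst.*, 2019.

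[3] D. Narayanan et al., "PipeDream: Generalized pipeline parallelism for DNN training," in *Proc. ACM Symp. Operating Syst. Princ.*, 2019.

[4] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[5] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] J. Wang, H. Liang, and G. Joshi, "Overlap local-SGD: An algorithmic approach to hide communication delays in distributed SGD," in *Proc. IEEE ICASSP*, 2020.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[8] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, no. 1, 2007.

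[9] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022.

[10] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," in *Proc. Int. Conf. Mach. Learn.*, 2026, arXiv:2606.09154.

[11] J. Kleinberg, "The small-world phenomenon: An algorithmic perspective," in *Proc. ACM Symp. Theory Comput.*, 2000.

[12] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *J. Theor. Probab.*, vol. 9, 1996.

[13] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *Proc. Int. Conf. Mach. Learn.*, 2020.

[14] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2022.

[15] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. Int. Conf. Mach. Learn.*, 2020.

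[16] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, no. 1, pp. 19–42, 1973.
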